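# Criteria for the Phase Locking of Euler Trajectories near Planar Limit Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Euler trajectory with small step $h$, started near a hyperbolic stable limit cycle of a planar system, ends up within $O(h)$ of the cycle. We ask whether it converges to a closed curve of its own. For every quadratic system, and every polynomial Liénard equation written in position and velocity, we show that it does so for an open dense set of small steps. In fact each small rational rotation number is attained on a whole interval of steps. The same holds for every polynomial system whose Euler map has distinct dynamical and topological degrees, provided that the periodic solution is not a trigonometric polynomial. Yet, for every analytic system, the steps $h\le H$ that lead to a closed curve have measure $O(e^{-c/H})$. The Van der Pol system serves as an example.

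## 1. Introduction

Let $f:\mathbb R^2\to\mathbb R^2$ be analytic, with Jacobian matrix $J$, and suppose that
$$\dot x=f(x)\tag{1}$$
has a periodic solution $\xi(t)$, of least period $T>0$ and orbit $\Gamma$. We assume throughout that the transverse matrix measure is negative on average:
$$\int_0^T\mu^\perp(J(\xi(t)))\,dt<0.\tag{2}$$
In the plane, this means that $\Gamma$ is hyperbolic and stable (see Section 2). The Euler map is
$$F_h(x)=x+hf(x),$$
and the Euler trajectory $\tilde x(t)$ is the polygonal line through the points $F_h^k(\tilde x_0)$.

Jerray and Fribourg [1] use such a trajectory to certify the existence and attractivity of $\Gamma$. Under conditions that include a strengthened discrete form of (2), they obtain $\limsup_{t\to\infty}d(\tilde x(t),\Gamma)\le Dh$. This does not say what the trajectory itself converges to. Our question is the following.

> *For which steps $h$ does the Euler trajectory converge to a closed polygon, and does this survive a small change of $h$?*

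It is classical that $F_h$ has an attracting invariant curve $\Gamma_h$ near $\Gamma$ [2]–[5], and Beyn [4] gave an asymptotic expression for its rotation number $\rho(h)$. The motion on $\Gamma_h$ is thus asymptotically periodic or quasi-periodic (see also [6, App. E]). These results do not tell whether $\rho$ is constant on any interval, that is, whether *phase locking* occurs. For rotationally symmetric systems it does not. To our knowledge, the matter has not been decided for small steps even for the Van der Pol system.

Two things make it difficult. Like other discretization effects in analytic systems [7], locking is exponentially small, so expansions in powers of $h$ do not detect it. Moreover, the usual proof for Arnold's family relies on the circle map being an entire function [8], whereas here that map is only defined implicitly.

We use the complex plane $\mathbb C^2$ instead. When $f$ is polynomial, a failure of locking forces $\Gamma_h$ to lie on an algebraic curve of periodic points. We rule out such curves by studying them at infinity.

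Under (2), and for small steps, our contribution is to prove that

- the steps giving a closed polygon have exponentially small measure (Theorem 1);
- every rational rotation number is locked if $f$ is polynomial, the dynamical and topological degrees of the Euler map differ, and $\xi$ is not a trigonometric polynomial (Theorem 2);
- locking is dense for $\dot u=v,\ \dot v=g(u,v)$ with $g$ polynomial of degree $d$, except possibly when $d\ge4$ and the leading form of $g$ is a multiple of $v^d$ (Theorem 3);
- every rational rotation number is locked for polynomial Liénard equations in these variables, and for all quadratic systems (Theorems 3 and 4).

### Plan of the paper

Section 2 reduces the Euler map to a monotone family of circle maps. Section 3 describes the limit set of the trajectory. Section 4 gives the degree criterion, and Section 5 treats second-order and quadratic systems. Section 6 lists the cases left open.

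## 2. Preliminaries

Let $\mathbb T=\mathbb R/\mathbb Z$. Fractions $p/q$ are in lowest terms. The letters $K,c$ denote positive constants that may change from line to line and do not depend on $h$ or $p/q$.

We take $\mu^\perp(J(x))=\langle J(x)\nu,\nu\rangle$, where $\nu$ is a unit normal to $f(x)$. This agrees with [1] when $f(x)$ is an eigenvector of $J+J^\top$. Along solutions, $\mu^\perp=\operatorname{div}f-\frac d{dt}\log|f|$. Hence (2) says that
$$b:=-\frac1T\int_0^T\operatorname{div}f(\xi(t))\,dt>0 .$$
There are then analytic coordinates $(\theta,y)$ near $\Gamma$, with $\theta\in\mathbb T$, in which (1) reads $\dot\theta=1/T$, $\dot y=-by$ (see, e.g., [9]). We fix a small annulus $U=\{|y|\le\delta\}$.

We use the following facts on a lift $\varphi$ of an increasing $C^2$ circle diffeomorphism [8], [10], [11].

- **(C1)** The rotation number is continuous and nondecreasing in $\varphi$. If it is irrational, a strict pointwise increase of $\varphi$ increases it strictly.
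- **(C2)** It equals $p/q$ if and only if $\varphi^q-\mathrm{id}-p$ has a zero. Every orbit then converges to an orbit of period $q$. If it is irrational, every orbit is dense.
- **(C3)** Suppose it is irrational, with convergents $p_n/q_n$, and $\log\varphi'$ has total variation at most $1$. Then $|\varphi^{q_n}-\mathrm{id}-p_n|\le K\kappa^n$, with absolute constants $K$ and $\kappa<1$.

The next statement is essentially that of [2]–[5]. We prove it because we need the dependence on $h$.

**Proposition 1.** *There is $h_0>0$ such that, for $0<h\le h_0$, the map $F_h$ has an invariant $C^3$ curve $\Gamma_h=\{y=s_h(\theta)\}$ with $s_h=O(h)$. Every orbit starting in $U$ is asymptotic to an orbit on $\Gamma_h$. The induced circle map $\varphi_h$ satisfies*
$$\|\varphi_h-\mathrm{id}-h/T\|_{C^3}\le Kh^2,\qquad \varphi_{h'}-\varphi_h\ge c\,(h'-h)\quad(h<h'\le h_0).\tag{3}$$

*Proof.* In our coordinates, $F_h$ is
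$$\theta^+=\theta+h/T+h^2A(\theta,y,h),\qquad y^+=(1-bh)y+h^2B(\theta,y,h),\tag{4}$$
with $A,B$ smooth. It maps $U$ into itself.

Suppose $|s^{(j)}|\le\delta$ for $0\le j\le 4$. On the graph of $s$, the map $\theta\mapsto\theta^+$ is $O(h^2)$-close to a rotation in $C^4$. So the image of the graph is the graph of a function $\mathcal T_hs$, and
$$\sup|(\mathcal T_hs)^{(j)}|\le(1-bh)\sup|s^{(j)}|+Kh^2 .$$
Using only $|s|,|s'|\le\delta$, we also get
$$|y^+-\mathcal T_hs(\theta^+)|\le(1-bh/2)\,|y-s(\theta)|\quad\text{on }U.$$
Thus $\mathcal T_h$ contracts the sup norm. By Arzelà–Ascoli, the iterates of $0$ converge in $C^3$ to a fixed point $s_h$ with $\|s_h\|_{C^3}\le Kh$. This gives the first part of (3).

Now apply $F_{h'}$ instead of $F_h$ to a point of $\Gamma_h$. This changes $y^+$ by $O(h'(h'-h))$ and $\theta^+$ by $O(h'-h)$. Since $s_h'=O(h)$, we obtain $|\mathcal T_{h'}s_h-s_h|\le Kh'(h'-h)$, hence $|s_{h'}-s_h|\le K(h'-h)$. Therefore $\varphi_{h'}-\varphi_h=(h'-h)(1/T+O(h'))$.

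Finally, an orbit in $U$ satisfies $|\theta_{k+1}-\varphi_h(\theta_k)|\le K(1-bh/2)^k$, and $\varphi_h^{-1}$ is $(1+Kh^2)$-Lipschitz. Summing a geometric series shows that $\theta_*=\lim\varphi_h^{-k}(\theta_k)$ exists and that $\theta_k-\varphi_h^k(\theta_*)\to0$. ∎

The rotation number $\rho(h)=h/T+O(h^2)$ of $\varphi_h$ is therefore continuous and nondecreasing. We decrease $h_0$ whenever needed.

**Definition 1.** The *plateau* of $p/q\in(0,\rho(h_0)]$ is the compact interval $I_{p/q}=\rho^{-1}(p/q)$, which may be a point. A step is *locked* if it is interior to a plateau. We say that the system

- *locks at every rational* if, for $h_0$ small enough, $I_{p/q}$ has positive length whenever $0<p/q<\rho(h_0)$;
- *locks densely* if, for $h_0$ small enough, the open set of locked steps is dense in $(0,h_0)$.

**Remark 1.** By (C1), $\rho$ takes each irrational value at most once. So the system locks densely as soon as the rationals with a plateau of positive length are dense in $(0,\rho(h_0))$. The function $\rho$ is then a devil's staircase.

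## 3. Limit set of the Euler trajectory

We first show that closed polygons are rare in measure. The proof combines backward error analysis with Schwarzian estimates in the manner of Yoccoz [12]. For related bounds on plateaus, see Graczyk [13].

**Theorem 1.** *Let $0<h\le h_0$ and $\tilde x_0\in U$.*

1. *If $\rho(h)=p/q$, the limit set of $\tilde x(t)$ is a closed polygon with $q$ sides.*
2. *If $\rho(h)$ is irrational, the limit set is $\{x+sf(x):x\in\Gamma_h,\ 0\le s\le h\}$, and it has nonempty interior.*
3. *For $H\le h_0$, the set $\{h\le H:\rho(h)\in\mathbb Q\}$ has measure at most $Ke^{-c/H}$.*

*Proof.* Both limit sets are given by Proposition 1 and (C2). Parametrize $\Gamma_h$ by $x(\theta)$. The Jacobian determinant of $(\theta,s)\mapsto x(\theta)+sf(x(\theta))$ is affine in $s$, with slope $\det(\frac d{d\theta}f(x),f(x))$. The slope is not identically zero, since the direction of $f$ is not constant on $\Gamma_h$. This proves items 1 and 2.

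*A bound on one plateau.* Let $I_{p/q}=[h,h']$, $\varphi=\varphi_h$ and $G=\varphi^q-p$. Choose $t_0$ such that the points $t_i=\varphi_{h'}^i(t_0)$ satisfy $t_q=t_0+p$.

A periodic orbit of $\varphi$ cuts the circle into $q$ closed arcs $\Delta_i=\varphi^i(\Delta_0)$, where we take $t_0\in\Delta_0$. Let $\ell_i$ be their lengths and $\ell=\max\ell_i$. Their interiors are disjoint, so for $0\le i\le j\le q$ the derivative of $\varphi^{j-i}$ on $\Delta_i$ lies between $c\,\ell_j/\ell_i$ and $K\ell_j/\ell_i$. The chain rule for the Schwarzian derivative gives, on $\Delta_0$,
$$|SG|\le K\sum_i\ell_i^2/\ell_0^2\le K\ell/\ell_0^2 .$$
The function $w=(G')^{-1/2}$ is bounded by $K$ and satisfies $w''=-\frac12(SG)w$. It has equal values at the two ends of $\Delta_0$, and takes the value $1$ inside. Hence $|w-1|\le K\ell$, and $|G-\mathrm{id}|\le K\ell\ell_0$ on $\Delta_0$.

The points $\varphi^{q-i}(t_i)-p$ increase from $G(t_0)$ to $t_0$, so they lie in $\Delta_0$. Thus $t_i$ and $\varphi(t_{i-1})$ lie in $\Delta_i$. By (3), the $i$-th increment is at least $c(h'-h)\ell_0/\ell_i$. Since $\sum1/\ell_i\ge q^2$, summation yields
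$$h'-h\le K\ell/q^2 .$$

*Large denominators.* Write $p/q=[0;a_1,\dots,a_n]$ with $a_n\ge2$. The map $\varphi^{q_{n-1}}-p_{n-1}$ sends each point of the periodic orbit to a neighbour. The step $h$ is a limit of smaller steps whose rotation numbers are irrational and begin with $a_1,\dots,a_{n-1}$. So (C3) gives $\ell\le K\kappa^n$.

Consider the fractions of a given length $n$. We have $\sum q^{-2}\le2$, because the continued fraction cylinders of order $n$ are disjoint and have length at least $1/(2q^2)$. We also have $\sum q^{-3/2}\le3^n$, because $q\ge a_1\cdots a_n$. Hölder's inequality gives $\sum q^{-2+\eta}\le2\cdot9^{\eta n}$ for $0<\eta<1/2$. Choosing $\eta$ with $9^\eta\kappa<1$, we get
$$\sum_{q>Q}|I_{p/q}|\le KQ^{-\eta}.\tag{5}$$

*Small denominators.* By [14, Theorems IX.7.5 and IX.7.6], there are $a>0$ and vector fields $Y_1=f,Y_2,\dots$ with the following properties. They are holomorphic on a complex neighbourhood of $U$, where $|Y_j|\le K(j/(ea))^{j-1}$. Moreover, $F_h$ is within $Ke^{-a/h}$ of the time-$h$ map of $\sum_{j\le a/h}h^{j-1}Y_j$.

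For $h\in[H/2,H]$, truncate this sum at $j\le a/H$. The omitted terms are bounded by $Ke^{-j}$, so the error remains $O(e^{-c/H})$. The truncated field is $f+O(h)$, and its $h$-derivative is bounded. It therefore has a hyperbolic cycle of period $T(h)=T+O(h)$, with $T'(h)=O(1)$, and a uniformly Lipschitz asymptotic phase on $U$.

Each Euler step advances this phase by $h/T(h)+O(e^{-c/H})$. Hence
$$\rho(h)=h/T(h)+O(e^{-c/H}).$$
The derivative of $h/T(h)$ is at least $1/(2T)$. So each plateau meets $[H/2,H]$ in length $O(e^{-c/H})$.

With (5), the plateaus cover at most $K(Q^2e^{-c/H}+Q^{-\eta})$ of $[H/2,H]$. Take $Q=e^{c/(3H)}$ and sum over $H,H/2,H/4,\dots$ ∎

Theorem 1 allows every plateau to be a point, and this can happen.

**Example 1.** Consider the cubic system $\dot z=(1+i-|z|^2)z$. Its Euler map commutes with rotations. So $\Gamma_h$ is a circle on which $F_h$ is a rigid rotation. By (3), no step is locked.

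## 4. Proof of locking by comparison of degrees

From now on, $f$ is polynomial of degree $d$. Condition (2) forces $d\ge2$. We borrow a word from Poncelet's closure theorem.

**Definition 2.** A step $h$ with $\rho(h)=p/q$ is a *porism* if $\varphi_h^q=\mathrm{id}+p$, that is, if every Euler polygon started on $\Gamma_h$ closes up.

**Proposition 2.** *Let $0<p/q<\rho(h_0)$ and $h\in I_{p/q}$. Then $I_{p/q}=\{h\}$ if and only if $h$ is a porism. In that case, $\Gamma_h$ lies in the smooth part of an irreducible algebraic curve $C\subset\mathbb C^2$, on which $F_h$ induces an automorphism of order $q$.*

*Proof.* If $h$ is a porism, (3) shows that $\varphi_{h'}^q-\mathrm{id}-p$ has no zero for $h'\ne h$.

Otherwise, suppose that $\varphi_h^q-\mathrm{id}-p$ is positive somewhere. This persists for $h'<h$ close to $h$. Then $\rho(h')\ge p/q$, so $h'\in I_{p/q}$. If it is negative somewhere, use $h'>h$.

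Now let $h$ be a porism. The Jacobian determinant of (4) is $1-bh+O(h^2)$, so $DF_h^q\ne I$ on $\Gamma_h$. Near a point of $\Gamma_h$, one component of $F_h^q-\mathrm{id}$ therefore defines a smooth complex curve. The other component vanishes on an arc of this curve, hence identically on it.

So the algebraic set $\{F_h^q=\mathrm{id}\}$ is a smooth curve along the connected set $\Gamma_h$. Only one of its irreducible components, $C$, meets $\Gamma_h$. It is the Zariski closure of $\Gamma_h$, so it is invariant, and the order of $F_h$ on it is $q$. ∎

In particular, $q\to\infty$ along any sequence of distinct porisms.

For a porism, let $N$ be the degree of $C$, let $\hat C$ be its compact Riemann surface, and let $\sigma$ be the induced automorphism. The points of $\hat C$ above the line at infinity are the *places at infinity*. There are between $1$ and $N$ of them, and $\sigma$ permutes them.

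**Definition 3.** For each $k$, the degree of $F_h^k$ takes the same value $d_k$ for all but finitely many $h$. Likewise, the number of complex preimages of a general point under $F_h$ takes the same value $\tau$ for all but finitely many $h$. We call $\tau$ the *topological degree* of the Euler map, and $\lambda=\lim d_k^{1/k}\le d$ its *dynamical degree*.

We need some intersection theory on surfaces [15, Ch. V]. Fix a porism $h$ for which $F_h$ has topological degree $\tau$, and integers $0<i<j$. Let $X_{i,j}$ be obtained from $\mathbb P^2$ by blowing up the base points of $F_h^i$ and $F_h^j$, including infinitely near ones. They all lie at infinity. A plane rational map of degree $m$ has at most $m^2$ base points, so there are at most $r=2d^{2j}$ blow-ups.

For $m\in\{0,i,j\}$, let $L_m$ be the pull-back of the class of a line by the morphism $X_{i,j}\to\mathbb P^2$ extending $F_h^m$. Let $\tilde C$ be the strict transform of $C$. Then
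$$L_m\cdot L_n=\tau^m\deg F_h^{n-m}\ \ (m\le n),\qquad \tilde C\cdot L_m=N,\qquad \tilde C^2\ge-rN.\tag{6}$$
The first formula counts the intersections of the preimages of two general lines. The second is the projection formula, since $F_h^m$ maps $C$ birationally onto itself. For the third, adjunction gives $\tilde C^2\ge3N-2-M$, where $M\le rN$ is the sum of the multiplicities of $C$ at the blown-up points.

The divisor used below is modelled on those of Matsuzawa and Wang [16, Prop. 3.5] and of Xie [17], who uses them to isolate periodic points. Here we need a bound that is uniform in the step and in the period.

**Proposition 3.** *If $\lambda\ne\tau$, then $N$ is bounded over all porisms.*

*Proof.* Since $\max(\lambda,\tau)^2>\lambda\tau$, we can fix $k$ such that
$$1+4\tau^k+\tau^{2k}+2d_{2k}-4(1+\tau^k)d_k>0.\tag{7}$$
Discard the finitely many $h$ that are exceptional for $\tau$, $d_k$ or $d_{2k}$. On $X_{k,2k}$, let $D=L_0-2L_k+L_{2k}$. By (6), $D\cdot\tilde C=0$, and $D^2$ is the number in (7). By the Hodge index theorem, the intersection form is negative definite on $D^\perp$.

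The class $L'=L_0-\frac{L_0\cdot D}{D^2}D$ lies in $D^\perp$, and its square does not depend on $h$. The Cauchy–Schwarz inequality gives
$$N^2=(\tilde C\cdot L')^2\le|\tilde C^2|\,|L'^2|\le rN\,|L'^2|.\qquad∎$$

**Theorem 2.** *Suppose that $\lambda\ne\tau$ and that $\xi$ is not a trigonometric polynomial. Then the system locks at every rational.*

*The condition $\lambda\ne\tau$ holds in particular when $f$ has more than $d$ isolated zeros in $\mathbb C^2$.*

*Proof.* Suppose that a sequence of porisms tends to $0$. Then $q\to\infty$, while $N\le N_0$ by Proposition 3. The genus of $\hat C$ is bounded, and $\sigma^{N_0!}$ fixes every place at infinity.

For large $q$, Hurwitz's bound on automorphism groups excludes genus at least $2$. Genus $1$ is excluded too, because there an automorphism with a fixed point has order at most $6$. So $\hat C=\mathbb P^1$, and $\sigma(z)=\zeta z$ in a suitable coordinate. The places at infinity lie in $\{0,\infty\}$. Hence $C$ is parametrized by a Laurent polynomial $W(z)$ with exponents in $[-N_0,N_0]$.

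The curve $\Gamma_h$ lifts to a Jordan curve in $\mathbb P^1$. This lift is fixed pointwise by the antiholomorphic involution induced by complex conjugation, so it is a round circle. As it is invariant under $\sigma$ and $q\ge3$, we may assume it is $|z|=1$. Replacing $z$ by $1/z$ if necessary, we have $\zeta=e^{2\pi i\rho(h)}$.

Thus $\xi_h(t)=W(e^{2\pi it/T})$ parametrizes $\Gamma_h$ and satisfies
$$\xi_h(t+T\rho(h))=\xi_h(t)+hf(\xi_h(t)).$$
These trigonometric polynomials are bounded and have bounded degree, so a subsequence converges in $C^2$. Since $T\rho(h)/h\to1$, the limit solves (1). It lies on $\Gamma$, so $\xi$ is a trigonometric polynomial, a contradiction. Proposition 2 now gives the first assertion.

For the second, write $F_h(x)=y$ as $f(x)+(x-y)/h=0$. For bounded $y$ and large $h$, this has a solution near each isolated zero of $f$. Hence $\tau>d\ge\lambda$. ∎

## 5. Second-order and quadratic systems

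Several classical oscillators have $\lambda=\tau$, and we would also like to remove the hypothesis on $\xi$. Both require a closer look at infinity.

Fix a porism and a place at infinity $P$. For a meromorphic function $a$ on $\hat C$, let $\|a\|=\exp(-\operatorname{ord}_Pa)$, and take the maximum over components for vectors. This absolute value is ultrametric. Arrows such as $a\to1$ denote limits at $P$.

The functions $x_k=(u_k,v_k)=F_h^k(u,v)$ on $\hat C$ are $q$-periodic in $k$. Since $hf(x_k)=x_{k+1}-x_k$, we have
$$\|f(x_k)\|\le R,\qquad\text{where } R:=\max_k\|x_k\|>1.\tag{8}$$

Consider first
$$\dot u=v,\qquad\dot v=g(u,v)=\sum_{i+j\le d}g_{ij}u^iv^j .\tag{9}$$
Let $g^*\ne0$ be the homogeneous part of degree $d$. Let $\omega$ range over the distinct roots of $g^*(1,\cdot)$, with multiplicities $m_\omega$. We assume that $h_0|\omega|<1$ for all of them.

**Proposition 4.** *For a porism of (9), the pole order $e(P)$ of $u$ at a place at infinity is positive and $\sigma$-invariant, and $v/u$ tends there to a root $\omega(P)$. The numbers $N_\omega=\sum_{\omega(P)=\omega}e(P)$ satisfy*
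$$\sum_\omega N_\omega=N,\qquad\sum_\omega N_\omega\log|1+h\omega|=0.\tag{10}$$
*Moreover, $N\to\infty$ along any sequence of distinct porisms.*

*Proof.* Since $hv_k=u_{k+1}-u_k$, some $k$ has $\|u_k\|=R$. By (8), $g(u_k,v_k)/u_k^d\to0$. So $v_k/u_k$ tends to a root $\omega_k$, and $u_{k+1}/u_k\to1+h\omega_k\ne0$. By induction, $\|u_k\|=R$ for all $k$, and
$$\prod_{k=0}^{q-1}(1+h\omega_k)=1 .$$
This gives the first assertions and $\sum e(P)=N$. For the second identity in (10), take the logarithm of the modulus of the product, multiply by $e(P)$, and sum over $P$.

Now consider the porisms with $N\le N_0$. If $N_\omega>0$ for some $\omega\ne0$, then $h$ is a root of the nonconstant real polynomial $\prod|1+h\omega|^{2N_\omega}-1$. There are finitely many such polynomials.

Otherwise, $u_k/u_0\to1$ for all $k$. The stabilizer of $P$ in $\langle\sigma\rangle$ acts faithfully on the tangent line at $P$ and preserves the leading term of $u$. So its order divides $e(P)$. Summing over the orbit of $P$ gives $q\le N_0$, which again leaves finitely many porisms. ∎

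**Theorem 3.** *Consider system (9).*

1. *If $g_{0d}=0$, or $g_{1,d-1}\ne0$, or $d=2$, it locks at every rational. This includes all Liénard equations $\ddot u+a_1(u)\dot u+a_0(u)=0$ with polynomial coefficients.*
2. *If $g^*$ is not a multiple of $v^d$, or if $d=3$, it locks densely.*

*Proof.* Solving $F_h(u,v)=(u^+,v^+)$ amounts to solving $v+hg(u^+-hv,v)=v^+$. The coefficient of $v^d$ is $hg^*(-h,1)$, so $\tau=d$.

*Step 1: the case $g_{0d}=0$.* Every monomial of $g$ has $j\le d-1$, and the polynomial $u_k$ has degree at most $d_{k-1}$. Hence $d_{k+1}\le(d-1)d_k+d_{k-1}$. As $d^2>(d-1)d+1$, we get $\lambda<d$. By Propositions 3 and 4, there are finitely many porisms.

*Step 2: equidistribution at infinity.* Let $g_{0d}\ne0$. For every $h\in(0,h_0]$, the map $F_h$ has topological degree $d$. For $l\ge1$, the polynomial $v_l$ has degree $d^l$ and leading form a nonzero multiple of $(g^*)^{d^{l-1}}$, while $u_l$ has lower degree. Thus $\lambda=\tau$.

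We claim that, along any sequence of distinct porisms,
$$N_\omega/N\longrightarrow m_\omega/d.\tag{11}$$
Fix $l\ge2$ and work on $X_{1,l}$. By (6), the class $Z=\tilde C/N-L_l/d^l$ satisfies $Z\cdot L_0=0$ and $Z^2\ge-2d^{2l}/N-d^{-l}$. So for every class $E$ with $E\cdot L_0=0$, the Hodge index theorem gives
$$\Big(\frac{E\cdot\tilde C}N-\frac{E\cdot L_l}{d^l}\Big)^2\le|E^2|\,\Big(\frac{2d^{2l}}N+\frac1{d^l}\Big).\tag{12}$$

Let $H_0,H_1$ be the pull-backs of the line at infinity that represent $L_0,L_1$. Then $dH_0-H_1=\sum E_\omega$, where $E_\omega$ is supported above the base point $[1:\omega:0]$ of $F_h$. The $E_\omega$ are orthogonal to $L_0$ and to each other, and $\sum|E_\omega^2|=d^2-d$.

A branch at infinity meets $H_0$ and $H_1$ with multiplicities equal to the pole orders of $x$ and $F_h(x)$. These orders agree on $C$, by Proposition 4. Hence
$$E_\omega\cdot\tilde C=(d-1)N_\omega .$$

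The class $L_l$ is represented by the strict transform of a general curve $B=\{u_l+c_1v_l=c_2\}$. This curve meets the line at infinity only at the points $[1:\omega:0]$, with multiplicities $m_\omega d^{l-1}$. On each of its branches at infinity, $\|u_1\|=\|x_0\|$, because $1+h\omega\ne0$. If we had $\|v_1\|>\|u_1\|$, induction would give $\|v_{k+1}\|=\|v_k\|^d>\|u_{k+1}\|$ for all $k\ge1$, contradicting the equation of $B$. So the two pole orders agree on $B$ as well, and
$$E_\omega\cdot L_l=(d-1)m_\omega d^{l-1}.$$
Apply (12) to $E_\omega$. Letting $N\to\infty$ and then $l\to\infty$ proves (11).

*Step 3: accumulation points.* Still with $g_{0d}\ne0$, define
$$\chi(h)=\frac1h\sum_\omega m_\omega\log|1+h\omega|=\frac1h\log\frac{g^*(-h,1)}{g_{0d}} .$$
This function is analytic on $[0,h_0]$, and $\chi(0)=-g_{1,d-1}/g_{0d}$. Divide the second identity in (10) by $Nh$ and use (11). It follows that every accumulation point of porisms in $[0,h_0]$ is a zero of $\chi$.

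If $g_{1,d-1}\ne0$, porisms therefore do not accumulate at $0$. If $g^*$ is not a multiple of $v^d$, then $\chi\not\equiv0$. The porisms then have finitely many accumulation points, and Remark 1 applies.

*Step 4: the case $d=2$.* It suffices to show that $g_{11}\ne0$. If $g_{11}=0$, then
$$\operatorname{div}(e^{-2g_{02}u}f)=g_{01}e^{-2g_{02}u},$$
and Dulac's criterion gives $g_{01}=0$. But then $\operatorname{div}f=2g_{02}\dot u$ has zero mean on $\Gamma$, contrary to (2).

*Step 5: the case $g^*=g_{03}v^3$.* Write $g=\Phi(v)+g_{20}u^2+(g_{11}v+g_{10})u$, with $\Phi$ cubic. The only root is $\omega=0$. So at every place at infinity,
$$u_k/u_0\to1,\qquad\|g(u_k,v_k)\|\le V:=\max_k\|v_k\|<R .$$

If $g_{20}\ne0$, then $\Phi(v_k)/u_0^2\to-g_{20}$. If $g_{20}=g_{11}=0$, then $\Phi(v_k)/u_0\to-g_{10}$. Here $g_{10}\ne0$, since a scalar autonomous equation has no nonconstant periodic solution. In both cases $(v_k/v_0)^3\to1$. As $\sum_{k<q}v_k=0$, a sum of $q$ cube roots of unity vanishes, so $3$ divides $q$. Remark 1 applies.

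There remains $g=\Phi(v)+g_{11}(v-v_*)u$ with $g_{11}\ne0$. If $\|v_k\|\le1$, then $v_k\to v_*$. Call $k$ *large* if $\|v_k\|>1$. For large $k$, division by $g_{11}(v_k-v_*)$ gives
$$\|u_k-\alpha v_k^2-\beta v_k\|\le V/\|v_k\|<R,$$
where $\alpha\ne0$ and $\beta$ depend only on $g$. Hence $\|v_k\|^2=R$ for every large $k$. It follows that $\|v_k\|=V$ and $u_k=\alpha v_k^2+\beta v_k+O(1)$.

Choose Puiseux series $w_k=\sqrt{u_k/\alpha}$ with $w_k/w_0\to1$, so that $w_q=w_0$. For large $k$, we have $v_k=\pm w_k-\beta/(2\alpha)+o(1)$. Expanding $w_{k+1}^2=w_k^2+hv_k/\alpha$ gives
$$\frac{2\alpha}h(w_{k+1}-w_k)=\begin{cases}\pm1-\dfrac{2\beta+h}{4\alpha w_0}+o(1/w_0)&\text{if $k$ is large,}\\[2mm] v_*/w_0+o(1/w_0)&\text{otherwise.}\end{cases}$$
The sum over a period vanishes. So the proportion $t$ of large indices satisfies
$$t\,(2\beta+h)=4\alpha(1-t)\,v_* .\tag{13}$$
A pole of $v$ at $P$ has order $e(P)/2$. Averaging over the places with weights $e(P)$, we see that (13) also holds with $t=2N'/N$, where $N'$ is the total pole order of $v$ on $\hat C$.

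Let $E$ be the total transform of the first exceptional curve above $[1:0:0]$. Then $E^2=-1$. The intersection of $E$ with a strict transform is the total degree of the curve minus its degree in $u$. Thus $E\cdot\tilde C=N-N'$. By induction, $v_l$ has degree $3^{l-1}$ in $u$, and $u_l$ has at most this degree. So $E\cdot L_l=3^l-3^{l-1}$.

Now (12) gives $N'/N\to1/3$. By (13), porisms can accumulate only at $h=2\alpha v_*-2\beta$, and Remark 1 concludes the proof. ∎

**Theorem 4.** *Every quadratic system satisfying (2) locks at every rational.*

*Proof.* Euler's method commutes with affine changes of coordinates. Write $f(x)=f(0)+Ax+f^*(x)$, where $f^*$ is the quadratic part. No nonzero linear form $u$ can have $\dot u$ depending on $u$ alone, since $u$ would then be constant on $\Gamma$.

Suppose that the components of $f^*$ are linearly dependent. Some nonzero linear form $u$ then has an affine derivative $v=\dot u$. By the observation above, $(u,v)$ are affine coordinates, and Theorem 3 applies.

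Suppose that they are independent, and consider a porism and a place at infinity. If $\|x_k\|=R$, then $\|f^*(x_k)\|\le R$ by (8). Coprime components would give $\|f^*(x_k)\|=R^2$. So in suitable real coordinates $x=(u,v)$, we have $f^*(x)=uMx$ with $M$ invertible. It follows that $\|u_k\|\le1$. With $e_2=(0,1)^\top$,
$$x_{k+1}/v_k\to e_2+hAe_2+h\,u_k(P)Me_2 .$$
This limit is nonzero unless $\det(e_2+hAe_2,Me_2)=0$. That equation holds for at most one $h$. Otherwise $e_2$, $Ae_2$ and $Me_2$ would be parallel, and $\dot u$ would depend on $u$ alone.

For every other $h$, we get $\|x_{k+1}\|=R$, and by induction $\|u_0\|\le1$. This holds at every place at infinity, so $u$ is constant on $C$. That is impossible, since $C$ contains the closed curve $\Gamma_h$. Hence there is at most one porism. ∎

Example 1 shows that "quadratic" cannot be replaced by "cubic".

To recapitulate, for small steps and for the systems covered by Theorems 2–4:

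- for an open dense set of steps, the Euler trajectory converges to a closed polygon;
- for all steps outside a set of exponentially small measure, its limit set has nonempty interior.

**Example 2.** Consider the Van der Pol system, that is, (9) with $g=\varepsilon(1-u^2)v-u$. Condition (2) is classical for all $\varepsilon>0$, and [1] uses $\varepsilon=0.3$. Since $g_{03}=0$, the system locks at every rational. In particular, for every large $q$, there is an interval of steps near $T/q$ on which the trajectory converges to a $q$-gon that goes once around the cycle.

For this system, porisms can also be excluded by hand. The only root is $\omega=0$, so $u_k/u_0\to1$, $v_k/u_0\to0$ and $g(u_k,v_k)/u_0\to0$. The last relation gives $u_0v_k\to-1/\varepsilon$ for every $k$. This contradicts $\sum_{k<q}v_k=0$.

**Example 3.** Consider the Brusselator
$$\dot X=a_1-(a_2+1)X+X^2Y,\qquad\dot Y=a_2X-X^2Y .$$
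With $u=X+Y$ and $v=a_1-X$, it takes the form (9) with $g^*=-v^2(u+v)$. Here $\lambda=\tau=3$, so Theorem 2 does not apply. But $g_{12}\ne0$, so the system locks at every rational whenever its cycle satisfies (2).

## 6. Final Remarks

We have determined the limit set of the Euler trajectory near a planar limit cycle that contracts on average. For quadratic systems, for Liénard equations in position and velocity, and under the hypotheses of Theorem 2, closed polygons occur for an open dense set of small steps, and this set has exponentially small measure.

We have not classified all polynomial systems. The case $\lambda=\tau$ is open in general, as is the case where $\xi$ is a trigonometric polynomial. Among the systems (9), dense locking remains undecided only when $g^*=g_{0d}v^d$ with $d\ge4$. This includes the form $\dot x=y-\Phi(x)$, $\dot y=-x$ of Liénard's equation when $\deg\Phi\ge4$, since Euler's method does not commute with nonlinear changes of variables.

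We give neither an explicit value of $h_0$ nor a lower bound on the length of a plateau. It would be interesting to know whether $|I_{1/q}|\ge e^{-Kq}$ for the Van der Pol system.
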